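\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Exact Minimax Risk of Online Regularized Learning for Functional Data without Capacity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the functional linear model with regularity index $\theta$, the known capacity independent prediction rate of online learning in a reproducing kernel Hilbert space is $n^{-2\theta/(2\theta+1)}$. We show that this rate is never optimal: under the same hypotheses, the best exponent valid for all kernels is $\max\{1/2,\,4\theta/(4\theta+1)\}$. More precisely, for every Mercer kernel of infinite rank and every $\theta>0$, we determine the order of the minimax risk when the covariance operator is unknown and has bounded trace. Outside one transition regime we also determine the exact leading constant. This risk is attained in one pass by combining averaged runs of the online regularized algorithm. Scalar step-sizes suffice for all kernels when $\theta\ge1/2$, and smaller $\theta$ is covered by preconditioning. For the estimation error we obtain the exact minimax constant without exception, and the capacity independent exponent improves from $r/(r+1)$ to $4r/(4r+3)$. None of these results saturates.
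\end{abstract}

{\bf Keywords}: Functional linear model, Online learning, Regularization, Minimax constant, Capacity independent analysis.

\section{Introduction}

Our subject is the functional linear model
\begin{equation}\label{eq:model}
Y=\int_{\mathcal T}\beta^*(t)X(t)\,dt+\varepsilon=\ip{\beta^*}{X}+\varepsilon .
\end{equation}
Here $\mathcal T$ is a compact set in a Euclidean space, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ are the inner product and norm of $\mathcal L^2(\mathcal T)$. The random function $X$ is centered and has a continuous covariance function $C$. The slope $\beta^*$ lies in $\mathcal L^2(\mathcal T)$, and the noise $\varepsilon$ is centered and independent of $X$. We observe independent copies $Z_k=(X_k,Y_k)$, $1\le k\le n$, of $(X,Y)$.

Let $K$ be a Mercer kernel on $\mathcal T$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and let $L_K$ and $L_C$ be the integral operators of $K$ and $C$. The excess prediction error and the estimation error of a function $\beta$ are
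\[
\cR_0(\beta)=\E_X\ip{\beta-\beta^*}{X}^2=\|L_C^{1/2}(\beta-\beta^*)\|_2^2,
\qquad
\cR_1(\beta)=\|\beta-\beta^*\|_K^2 .
\]

Following the work \cite{Chen,GGS} on unregularized online learning, Mao and Guo \cite{MG} studied the online regularized algorithm
\begin{equation}\label{eq:sgd}
\beta_1=0,\qquad
\beta_{k+1}=\beta_k-\gamma_k\big[(\ip{\beta_k}{X_k}-Y_k)L_KX_k+\lambda\beta_k\big],
\end{equation}
with $\lambda=\lambda(n)$. Their main theorem is \emph{capacity independent}: it assumes no rate of decay for the eigenvalues of the unknown operator $L_C^{1/2}L_KL_C^{1/2}$. For a slope of regularity $\theta$, it bounds $\E\cR_0(\beta_{n+1})$ by a multiple of
\begin{equation}\label{eq:old}
n^{-\frac{2\theta}{2\theta+1}}\log(n+1)\quad(0<\theta\le\tfrac12),
\qquad
n^{-\frac{2\theta}{2\theta+1}+\epsilon}\quad(\tfrac12<\theta\le1),
\end{equation}
for any small $\epsilon>0$. For the estimation error with regularity $0<r\le1$, they obtain $n^{-r/(r+1)+\epsilon}$.

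We determine what is optimal under these hypotheses. The starting point is that the known kernel and the bound on $\E\|X\|_2^2$ already confine the unknown spectrum to an explicit set. Taking the worst case of Pinsker's risk bound \cite{Pinsker} over this set gives a quantity that can be computed from the eigenvalues of $L_K$. We prove that a linear combination of averaged runs of \eqref{eq:sgd}, preconditioned when necessary, attains this quantity. We also prove that no estimator, online or batch, does asymptotically better, except that the condition $\beta^*\in\mathcal L^2(\mathcal T)$ caps the prediction error at order $n^{-1/2}$. This improves \eqref{eq:old} by a power of $n$ for every kernel and every $\theta$. We assume neither regular decay of eigenvalues nor any alignment of $L_K$ with $L_C$.

Section \ref{sec:results} states the results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:decomp} develops the error decomposition and the tools for the lower bounds. Sections \ref{sec:pred} and \ref{sec:est} treat prediction and estimation. Four lemmas are proved in the Appendix.

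\section{Main Results}\label{sec:results}

Throughout, $K$ is fixed and has infinite rank. The positive eigenvalues of $L_K$ are $\mu_1\ge\mu_2\ge\cdots$, with continuous orthonormal eigenfunctions $\phi_\ell$, and $\sum_\ell\mu_\ell<\infty$. The operators
\[
T_K=L_C^{1/2}L_KL_C^{1/2},\qquad T_C=L_K^{1/2}L_CL_K^{1/2}
\]
have the same nonzero eigenvalues. We fix $\kappa,\sigma,R,R_0>0$, $c\ge3$, $0<s\le1$ and $0<\Lambda\le\infty$.

\begin{assumption}\label{a:mom}
$\E\|X\|_2^2\le\kappa^2$, $\E\varepsilon^2\le\sigma^2$, and $\E\ip{X}{f}^4\le c\,(\E\ip{X}{f}^2)^2$ for all $f\in\mathcal L^2(\mathcal T)$.
\end{assumption}

\begin{assumption}\label{a:pred}
$\|\beta^*\|_2\le R_0$ and $L_C^{1/2}\beta^*=T_K^\theta g^*$ with $\|g^*\|_2\le R$, where $\theta>0$.
\end{assumption}

\begin{assumption}\label{a:cap}
$\Tr(T_K^s)\le\Lambda$.
\end{assumption}

\begin{assumption}\label{a:est}
$\beta^*=L_K^{1/2}T_C^rg_*$ with $\|g_*\|_2\le R$, where $r>0$.
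\end{assumption}

These are the hypotheses of \cite{MG}, with names given to the constants and without the restriction $\theta,r\le1$. Our main case is $\Lambda=\infty$, in which Assumption \ref{a:cap} is void. Finite $\Lambda$ is included because it requires no separate proof.

Let $\cP_0$ be the class of distributions in \eqref{eq:model} satisfying Assumptions \ref{a:mom}, \ref{a:pred} and \ref{a:cap}. Let $\cP_1$ be the class satisfying Assumptions \ref{a:mom}, \ref{a:cap} and \ref{a:est}. The minimax risks are
\[
\mathfrak M_{n,\nu}=\inf_{\hat\beta}\sup_{\cP_\nu}\E\cR_\nu(\hat\beta),\qquad\nu\in\{0,1\},
\]
where the infimum is over all estimators based on $Z_1,\dots,Z_n$. For prediction ($\nu=0$) put $\alpha=\theta$. For estimation ($\nu=1$) put $\alpha=r$ and $\theta=r+1/2$. In both cases $2\theta=2\alpha+\nu$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$ are uniform over $\cP_\nu$, but may depend on $K$ and on all fixed parameters.

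We next define the benchmark. Let $h(u)=(1-u^{-\alpha})_+$, with $h(0)=0$, and let
\[
\cS=\Big\{t=(t_\ell)_{\ell\ge1}:\ t_\ell\ge0,\ \ \sum_\ell\frac{t_\ell}{\mu_\ell}\le\kappa^2,\ \ \sum_\ell t_\ell^s\le\Lambda\Big\}.
\]
Put
\begin{equation}\label{eq:rho}
V(\lambda)=\sup_{t\in\cS}\sum_{\ell:\,t_\ell>\lambda}t_\ell^{-\nu}h(t_\ell/\lambda)^2,
\qquad
\rho_{n,\nu}=\min_{\lambda>0}\Big\{R^2\lambda^{2\alpha}+\frac{\sigma^2}{n}V(\lambda)\Big\}.
\end{equation}
We write $\rho_n$ when $\nu$ is understood, and $\lambda_n^*$ for the minimizer. Let $D(\lambda)$ be the largest integer $D\ge0$ such that
\[
\lambda\sum_{\ell\le D}\mu_\ell^{-1}\le\kappa^2\qquad\text{and}\qquad D\lambda^s\le\Lambda .
\]
Lemma \ref{lem:D} shows that $\lambda_n^*$ exists and that $V(\lambda)\asymp\lambda^{-\nu}D(\lambda)$ for small $\lambda$. None of these quantities involves $C$. Finally, set
\[
\bar\rho_n=\frac{\sigma\kappa R_0}{2\sqrt n},\qquad c_\alpha=8(1-2^{-\alpha})^{-2}.
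\]

We now describe the estimators. A \emph{run with parameter $\lambda$} starts from $\beta_{k_0}=0$ and computes
\begin{equation}\label{eq:run}
\beta_{k+1}=\beta_k-\Gamma\big[(\ip{\beta_k}{X_k}-Y_k)L_KX_k+\lambda\beta_k\big],
\qquad
\bar\beta(\lambda)=\frac1{n-m}\sum_{k=m+1}^n\beta_{k+1}.
\end{equation}
Fix an accuracy $\delta\in(0,1)$. Lemma \ref{lem:filter} provides nodes $a_1,\dots,a_J\in[1,3]$ and real weights $\omega_1,\dots,\omega_J$ that depend only on $\alpha$ and $\delta$. We perform $J$ runs simultaneously on the same stream and return
\begin{equation}\label{eq:estimator}
\hat\beta_n=\sum_{j=1}^J\omega_j\,\bar\beta(a_j\lambda_n),
\qquad\text{where}\quad
\lambda_n^{2\alpha}=(\lambda_n^*)^{2\alpha}+\delta\rho_n/R^2 .
\end{equation}
We use three schemes. Under the conditions of the theorems, each has $m=o(n)$.
\begin{itemize}
\item[(S)] \emph{Scalar step-size.} Take $k_0=1$, $\Gamma=\gamma I$, $\gamma=(n\lambda_n)^{-1/3}$ and $m=\lceil n\gamma\rceil$. Each run is algorithm \eqref{eq:sgd} with a constant step-size, and $2J$ functions are stored in total.
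\item[(P)] \emph{Preconditioned step.} Take $m=\lceil D(\lambda_n)\log^2n\rceil$, $k_0=m+1$ and $\gamma=1/\log n$. The run with parameter $\lambda$ uses $\Gamma=\gamma(\mathcal G_m+m\lambda I)^{-1}$, where $\mathcal G_m\beta=\sum_{i\le m}\ip{\beta}{X_i}L_KX_i$. The output is replaced by $0$ if $\lambda_n\|\hat\beta_n\|_K^2>n$. This scheme also stores the first $m$ curves.
\item[(I)] \emph{Identity in place of the kernel.} Perform a single run of (S), with $L_K$ replaced by $I$ and $\lambda=\lambda_n=\sigma\kappa/(R_0\sqrt n)$. Return $\hat\beta_n=\bar\beta(\lambda_n)$.
\end{itemize}

Our first theorem bounds the excess prediction error.

\begin{theorem}\label{thm:upper}
Let $\theta>0$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that $n^{2\theta}\rho_{n,0}\to\infty$, which holds for every $K$ when $\theta\ge1/2$. Then scheme {\rm(S)} satisfies
\[
\sup_{\cP_0}\E\cR_0(\hat\beta_n)\le\big(1+7c_\theta\delta+o(1)\big)\rho_{n,0}.
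\]
\item[(ii)] Scheme {\rm(P)} satisfies the same bound for every $K$ and every $\theta>0$.
\item[(iii)] Scheme {\rm(I)} satisfies $\sup_{\cP_0}\E\cR_0(\hat\beta_n)\le(1+o(1))\bar\rho_n$.
\end{itemize}
\end{theorem}

If $\delta=\delta_n$ tends to zero slowly enough, the factor in (i) and (ii) becomes $1+o(1)$. Both $\rho_{n,0}$ and $\bar\rho_n$ are known in advance, so one can choose the better scheme and attain $(1+o(1))\min\{\rho_{n,0},\bar\rho_n\}$ in one pass. The next theorem shows that this is optimal.

\begin{theorem}\label{thm:lower}
For every $K$ and $\theta>0$, we have $\mathfrak M_{n,0}\asymp\min\{\rho_{n,0},\bar\rho_n\}$. Moreover,
\[
\mathfrak M_{n,0}=
\begin{cases}
(1+o(1))\,\rho_{n,0},&\text{if }\sqrt n\,\rho_{n,0}\to0,\\
(1+o(1))\,\bar\rho_n,&\text{if }\sqrt n\,\rho_{n,0}\to\infty .
\end{cases}
\]
The first case holds for every $K$ when $\theta\ge1/4$.
\end{theorem}

These results give the following explicit rates.

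\begin{corollary}\label{cor:rates}
Let $\Lambda=\infty$ and $\theta>0$. The schemes of Theorem \ref{thm:upper} attain the following risks.
\begin{itemize}
\item[(i)] For every $K$, $\ \mathfrak M_{n,0}\lesssim n^{-\max\{\frac12,\frac{4\theta}{4\theta+1}\}}$. No larger exponent is valid for all Mercer kernels.
\item[(ii)] If $\mu_\ell\asymp\ell^{-a}$ with $a>1$, then $\mathfrak M_{n,0}\asymp n^{-\max\{\frac12,\frac{2\theta(a+1)}{2\theta(a+1)+1}\}}$.
\item[(iii)] If $\log(1/\mu_\ell)\sim a\ell$ with $a>0$, then $\mathfrak M_{n,0}\sim\sigma^2\log n/(2a\theta n)$.
\end{itemize}
\end{corollary}

For instance, part (i) raises the exponent in \eqref{eq:old} from $1/2$ to $2/3$ at $\theta=1/2$, and from $2/3$ to $4/5$ at $\theta=1$. The exponent tends to one as $\theta\to\infty$. When $\Lambda<\infty$ we also have $\rho_{n,0}\lesssim n^{-2\theta/(2\theta+s)}$, whereas the capacity dependent exponents in \cite{MG} do not exceed $2\theta/(2\theta+1)$.

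For the estimation error, scalar step-sizes always suffice and the constant is always exact.

\begin{theorem}\label{thm:est}
For every $K$ and $r>0$,
\[
\mathfrak M_{n,1}=(1+o(1))\,\rho_{n,1}=o\big(n^{-\frac{4r}{4r+3}}\big),
\]
and scheme {\rm(S)} satisfies $\sup_{\cP_1}\E\cR_1(\hat\beta_n)\le(1+7c_r\delta+o(1))\rho_{n,1}$. If $\Lambda=\infty$ and $\mu_\ell\asymp\ell^{-a}$ with $a>1$, then
\[
\rho_{n,1}\asymp n^{-\frac{2r(a+1)}{(2r+1)(a+1)+1}}.
\]
In particular, no exponent larger than $4r/(4r+3)$ is valid for all Mercer kernels.
\end{theorem}

\section{Related Work}\label{sec:related}

The closest papers are \cite{Chen,GGS,MG}. Their capacity independent exponents are at best $2\theta/(2\theta+1)$ and $r/(r+1)$, which correspond to the exponent $s=1$ in Assumption \ref{a:cap}. Shi and Yang \cite{SY,YS} extended this analysis to operator learning, including minimax lower bounds and decaying regularization parameters.

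Under a capacity assumption, the rate $n^{-2\theta/(2\theta+s)}$ is known in several settings. For batch estimators in model \eqref{eq:model}, see \cite{CY,LS,GSS}. For stochastic gradient descent in kernel regression with $2\theta+s\ge1$, it is attained by averaging \cite{DB,MNR}, and Li et al.\ \cite{Li} recently attained it with the last iterate. When $2\theta+s<1$ their rate is $n^{-2\theta}$, which is the threshold that appears in Theorem \ref{thm:upper}(i). Momentum and preconditioning for that range are studied in \cite{Zhang,PM}. For a Sobolev slope of order $k$, Crambes, Kneip and Sarda \cite{CKS} obtained the exponent $(2k+2q+1)/(2k+2q+2)$, where $q$ describes the decay of the covariance. The formal case $q=0$ agrees with Corollary \ref{cor:rates}(ii) for $\theta=1/2$ and $a=2k$.

One part of our improvement is elementary. Since $L_K$ and $L_C$ are both of trace class, $\Tr(T_K^{1/2})$ is \emph{always} finite (Lemma \ref{lem:spec}). This is an instance of H\"older's inequality for Schatten norms, but it appears to have been overlooked in this setting. It shows that eigenvalues of order $\ell^{-1/s}$ with $s\ge1/2$ cannot occur, so lower bounds that presuppose them \cite{LS} do not conflict with our results. It also settles the open problem emphasized in \cite{MG}, on the estimation error of the unregularized algorithm with decaying step-sizes. If $\Tr(T_K^s)<\infty$ with $s<1$, then \cite[Theorem 3]{GGS} gives the rate $n^{-2r/(2r+s+1)}$ for $2r<1-s$, and $n^{-(1-s)/2}\log(n+1)$ otherwise. One may always take $s=1/2$.

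Our main contribution goes beyond substituting $s=1/2$ into known bounds. It is the minimax risk over all admissible covariances for each individual kernel, with its constant, together with an online method that attains it. Exact constants originate with Pinsker \cite{Pinsker}. Meister \cite{Meister} obtained them in functional linear regression for a fixed design distribution with polynomially decaying eigenvalues. In our problem the least favourable covariance changes with $n$, and one estimator has to work for all covariances at once.

Several tools are borrowed. The linearization of averaged iterates follows Polyak and Juditsky \cite{PJ}, and averaged regularized recursions were analysed in \cite{DFB}. Combining several regularization parameters is a form of Richardson extrapolation \cite{Bach}; we choose the weights to approximate Pinsker's filter. Scheme (P) uses a subsampled Hessian, as in \cite{EM}, and its analysis uses a determinant potential of the kind found in \cite{LW}. The van Trees approach to Pinsker's bound is due to \cite{BL}; see also \cite{GL}. The rounding step in Lemma \ref{lem:saddle} is the Shapley--Folkman argument \cite{Starr}.

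We end this section with the limitations of our results. First, they concern averaged outputs, whereas \cite{MG} studies the last iterate. Second, the tuning uses $n$ and the parameters of the class. Third, when $\rho_{n,0}\asymp n^{-1/2}$, which requires $\theta<1/4$, we determine the order of the prediction risk but not its constant.

\section{Error Decomposition and Preliminary Results}\label{sec:decomp}

We first show that $\cS$ contains every spectrum that can occur.

\begin{lemma}\label{lem:spec}
The eigenvalues $t_1\ge t_2\ge\cdots$ of $T_C$ satisfy $\sum_\ell t_\ell/\mu_\ell\le\Tr L_C=\E\|X\|_2^2$. Hence $t\in\cS$ under Assumptions \ref{a:mom} and \ref{a:cap}, and $\Tr(T_K^{1/2})\le\kappa(\Tr L_K)^{1/2}$.
\end{lemma}

\begin{proof}
Let $p_\ell=\ip{\phi_\ell}{L_C\phi_\ell}$. Then $\ip{\phi_\ell}{T_C\phi_\ell}=\mu_\ell p_\ell$ and $\Tr T_C=\sum_\ell\mu_\ell p_\ell$. Ky Fan's maximum principle gives $\sum_{\ell\le j}t_\ell\ge\sum_{\ell\le j}\mu_\ell p_\ell$, and so
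\[
\sum_{\ell>j}t_\ell\le\sum_{\ell>j}\mu_\ell p_\ell\qquad(j\ge0).
\]
Multiply by $\mu_{j+1}^{-1}-\mu_j^{-1}\ge0$, with $\mu_0^{-1}=0$, and sum over $j$. This gives $\sum_\ell t_\ell/\mu_\ell\le\sum_\ell p_\ell\le\Tr L_C$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:D}
The following statements hold.
\begin{itemize}
\item[(i)] For $t\in\cS$, we have $\#\{\ell:t_\ell\ge\lambda\}\le D(\lambda)$ and $\sum_\ell\min\{1,t_\ell/\lambda\}\le D(\lambda)+1$.
\item[(ii)] $V(\lambda)\le\lambda^{-\nu}D(\lambda)$. If $D(\lambda)\ge2$, then $\lambda^{-\nu}(D(\lambda)+1)\le c_\alpha V(\lambda)$.
\item[(iii)] As $\lambda\to0$, we have $D(\lambda)\to\infty$ and $D(\lambda)=o(\lambda^{-1/2})$.
\item[(iv)] The minimizer $\lambda_n^*$ exists and is unique, $\rho_n=o(n^{-4\alpha/(4\theta+1)})$, and $n^{\alpha/\theta}\rho_n\to\infty$.
\end{itemize}
\end{lemma}

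\begin{proof}
Write $D=D(\lambda)$.

(i) Let $y_\ell=\min\{1,t_\ell/\lambda\}$, and suppose that $\sum_\ell y_\ell\ge d$ for an integer $d$. Since $\mu_\ell^{-1}$ is nondecreasing and $0\le y_\ell\le1$,
\[
\kappa^2\ge\lambda\sum_\ell y_\ell/\mu_\ell\ge\lambda\sum_{\ell\le d}\mu_\ell^{-1},
\qquad
\Lambda\ge\lambda^s\sum_\ell y_\ell\ge d\lambda^s.
\]
Thus $d\le D$, which proves both claims.

(ii) The upper bound follows from (i). The sequence with $t_\ell=2\lambda$ for $\ell\le\lfloor D/2\rfloor$ and $t_\ell=0$ otherwise belongs to $\cS$. Hence $V(\lambda)\ge\lfloor D/2\rfloor(2\lambda)^{-\nu}(1-2^{-\alpha})^2$. Finally, $D+1\le4\lfloor D/2\rfloor$ for $D\ge2$.

(iii) The first claim is clear. By the Cauchy--Schwarz inequality, $(D/2)^2\le(\kappa^2/\lambda)\sum_{\ell>D/2}\mu_\ell$, and the last sum tends to zero.

(iv) The objective in \eqref{eq:rho} is finite and strictly convex in $\lambda^\alpha\in(0,\infty)$. By (ii) and (iii), it tends to infinity at both ends, so it has a unique minimizer. Taking $\lambda=\eta n^{-2/(4\theta+1)}$ gives $\limsup n^{4\alpha/(4\theta+1)}\rho_n\le R^2\eta^{2\alpha}$ for every $\eta>0$. In particular $\lambda_n^*\to0$, so $D(\lambda_n^*)\to\infty$. The last claim follows from
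\[
\rho_n\gtrsim(\lambda_n^*)^{2\alpha}+(\lambda_n^*)^{-\nu}D(\lambda_n^*)/n\ge\big(D(\lambda_n^*)/n\big)^{\alpha/\theta}.\qedhere
\]
\end{proof}

Since $V$ is nonincreasing, the parameter $\lambda_n$ in \eqref{eq:estimator} satisfies, for large $n$,
\begin{equation}\label{eq:lambda}
R^2\lambda_n^{2\alpha}+\frac{\sigma^2}{n}V(\lambda_n)\le(1+\delta)\rho_n,
\qquad
\lambda_n^{2\alpha}\asymp\rho_n,
\qquad
\frac{D(\lambda_n)+1}{n\lambda_n^\nu}\lesssim\rho_n .
\end{equation}

We now decompose the error of a single run. Put
\[
S=L_C^{1/2}L_K^{1/2},\quad T=T_C=S^*S,\quad T_\lambda=T+\lambda I,\quad Q=TT_\lambda^{-1},\quad f^*=L_C^{1/2}\beta^*,\quad N=n-m.
\]
Then $T_K=SS^*$ and $\Tr T\le\kappa^2\|L_K\|$. In both problems,
\begin{equation}\label{eq:source}
f^*=T_K^\theta g\quad\text{with }\|g\|_2\le R,\qquad\text{so that}\quad\|f^*\|_2\lesssim1.
\end{equation}
Under Assumption \ref{a:est}, this follows from $f^*=S(S^*S)^rg_*$ and the polar decomposition of $S$. By expansion in an orthonormal basis and the Cauchy--Schwarz inequality, Assumption \ref{a:mom} gives
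\begin{equation}\label{eq:kurt}
\E\big[\|AX\|_2^2\|A'X\|_2^2\big]\le c\,\E\|AX\|_2^2\;\E\|A'X\|_2^2
\end{equation}
for all bounded operators $A$ and $A'$.

Let $x_k=L_K^{1/2}X_k$. The iterates in \eqref{eq:run} are $\beta_k=L_K^{1/2}w_k$, where $w_{k_0}=0$ and
\[
w_{k+1}=w_k-P\big[(\ip{w_k}{x_k}-Y_k)x_k+\lambda w_k\big].
\]
Here $P=\gamma I$ in scheme (S), and $P=\gamma(\sum_{i\le m}x_i\otimes x_i+m\lambda I)^{-1}$ in scheme (P). Define the remainder $\Delta$ by
\begin{equation}\label{eq:linear}
\frac1N\sum_{k=m+1}^nw_{k+1}=T_\lambda^{-1}(S^*f^*+\xi)+T_\lambda^{-1/2}\Delta,
\qquad
\xi=\frac1N\sum_{k=m+1}^n\varepsilon_kx_k .
\end{equation}
The vector $\xi$ is centered, has covariance at most $\sigma^2T/N$, and is the same for all runs.

Let $w_\lambda=T_\lambda^{-1}S^*f^*$ and $u_*=-T_\lambda^{1/2}w_\lambda$. For a bounded Borel function $\varphi$, we have $\varphi(T)S^*=S^*\varphi(T_K)$. Therefore
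\begin{equation}\label{eq:init}
\|\varphi(T)u_*\|_2\le\|\varphi(T_K)f^*\|_2,
\qquad
\mathcal A_\lambda:=\cR_0(L_K^{1/2}w_\lambda)=\|\lambda(T_K+\lambda I)^{-1}f^*\|_2^2\lesssim\lambda^{2\min\{\theta,1\}} .
\end{equation}

\begin{proposition}\label{prop:decomp}
Let $P$ be a deterministic positive operator, bounded and with bounded inverse, and let $k_0\le m+1$. Put
\[
B=T_\lambda^{1/2}PT_\lambda^{1/2},\qquad\tau=\Tr(PT),\qquad
\bar u_*=\frac1N\sum_{k=m+1}^n(I-B)^{k+1-k_0}u_* .
\]
If $B\preceq I$ and $\tau\le1/(4c)$, then under Assumption \ref{a:mom},
\begin{equation}\label{eq:decomp}
\E\|\Delta\|_2^2\le\|\bar u_*\|_2^2+\frac{2\sigma^2}{N^2}\Tr(B^{-1}Q)
+\frac{4c\Tr Q}{N^2}\Big(\ip{u_*}{B^{-1}u_*}+n\tau\sigma^2+n\mathcal A_\lambda\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $u_k=T_\lambda^{1/2}(w_k-w_\lambda)$, $z_k=T_\lambda^{-1/2}x_k$ and $e_k=\E\cR_0(\beta_k)$. The covariance of $z_k$ is $Q$. Let $\zeta_k$ be $\ip{\beta^*-\beta_k}{X_k}z_k$ minus its conditional expectation given the past. This conditional expectation equals $T_\lambda^{-1/2}(T_\lambda w_\lambda-Tw_k)$, so
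\begin{equation}\label{eq:u}
u_{k_0}=u_*,\qquad u_{k+1}=(I-B)u_k+B(\varepsilon_kz_k+\zeta_k).
\end{equation}
The sequences $\varepsilon_kz_k$ and $\zeta_k$ are martingale differences. They are uncorrelated with each other, because $\varepsilon_k$ is centered and independent of $X_k$ and of the past. By Assumption \ref{a:mom}, their covariances are at most $\sigma^2Q$ and $ce_kQ$. Consequently,
\[
\E\|u_k\|_2^2\le\|(I-B)^{k-k_0}u_*\|_2^2+\sum_{i=k_0}^{k-1}(\sigma^2+ce_i)\Tr\big(B^2(I-B)^{2(k-1-i)}Q\big).
\]
Also $e_k\le2\E\|u_k\|_2^2+2\mathcal A_\lambda$, so every $e_k$ is finite by induction. We sum over $k_0\le k\le n$, using $\sum_{l\ge0}(I-B)^{2l}\preceq B^{-1}$ and $\Tr(BQ)=\tau$. This gives
\[
\sum_ke_k\le2\ip{u_*}{B^{-1}u_*}+2n\tau\sigma^2+2c\tau\sum_ke_k+2n\mathcal A_\lambda .
\]
Since $2c\tau\le1/2$,
\begin{equation}\label{eq:sume}
\sum_ke_k\le4\big(\ip{u_*}{B^{-1}u_*}+n\tau\sigma^2+n\mathcal A_\lambda\big).
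\end{equation}

Next, solving \eqref{eq:u} and averaging gives
\[
\Delta=\bar u_*+\frac1N\sum_{i=k_0}^n\big(W_i-\one_{\{i>m\}}I\big)\varepsilon_iz_i+\frac1N\sum_{i=k_0}^nW_i\zeta_i,
\]
where
\[
W_i=
\begin{cases}
(I-B)^{m+1-i}\big(I-(I-B)^N\big),&i\le m,\\
I-(I-B)^{n+1-i},&i>m.
\end{cases}
\]
We have $0\preceq W_i\preceq I$ and $\sum_i(W_i-\one_{\{i>m\}}I)^2\preceq2B^{-1}$. By orthogonality,
\[
\E\|\Delta\|_2^2\le\|\bar u_*\|_2^2+\frac{2\sigma^2}{N^2}\Tr(B^{-1}Q)+\frac{c\Tr Q}{N^2}\sum_ie_i .
\]
Inserting \eqref{eq:sume} proves the claim.
\end{proof}

The next lemma is used to verify the hypotheses of this proposition for scheme (P).

\begin{lemma}\label{lem:pilot}
Under Assumption \ref{a:mom}, the event
$\Omega_\lambda=\{\Tr(T(\sum_{i\le m}x_i\otimes x_i+m\lambda I)^{-1})\le1\}$
satisfies
\[
\PP(\Omega_\lambda^c)\le e^{-m/(4c)}\det(I+T/\lambda)^{1/2}.
\]
\end{lemma}

\begin{proposition}\label{prop:rem}
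Let $\lambda\in[\lambda_n,3\lambda_n]$.
\begin{itemize}
\item[(i)] In scheme {\rm(S)}, if $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\E\|\Delta\|_2^2=o(\lambda_n^{2\theta}+\Tr Q/n)$. The same holds for scheme {\rm(I)}, with $T=L_C$ and with $\theta$ replaced by $1/2$.
\item[(ii)] In scheme {\rm(P)} with $\nu=0$, we have $\E[\one_{\Omega_\lambda}\|\Delta\|_2^2]=o(D(\lambda_n)/n)$. Moreover, $\PP(\Omega_\lambda^c)\le e^{-(\log n)^2/(8c)}$ for large $n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $B=\gamma T_\lambda$ and $\gamma\to0$. Thus $N\sim n$, $\tau\to0$, and $B\preceq I$ for large $n$. Also $\|B^{-1}\|\le n(n\lambda_n)^{-2/3}=o(n)$. By \eqref{eq:init}, the last two terms of \eqref{eq:decomp} are $o(\Tr Q/n)$. Since $\gamma m\lambda_n\ge(n\lambda_n)^{1/3}\to\infty$, \eqref{eq:source} and \eqref{eq:init} give
\[
\|\bar u_*\|_2\le\|(I-B)^mu_*\|_2\le R\sup_{t\ge0}t^\theta e^{-\gamma mt}\lesssim(\gamma m)^{-\theta}=o(\lambda_n^\theta).
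\]
This argument and Proposition \ref{prop:decomp} use only that $L_K$ is bounded and positive. If $L_K$ is replaced by $I$, then \eqref{eq:source} holds with exponent $1/2$, $g=\beta^*$ and radius $R_0$. This covers scheme (I).

(ii) Write $D=D(\lambda_n)$. Lemmas \ref{lem:spec} and \ref{lem:D}, together with \eqref{eq:lambda}, give
\[
\Tr Q\le D+1,\qquad D\to\infty,\qquad D\log^6n=o(n),\qquad\lambda_n\gtrsim n^{-1/(2\theta)}.
\]
They also give
\[
\log\det(I+T/\lambda)\le\big(1+\log(1+\|T\|/\lambda)\big)\sum_\ell\min\{1,t_\ell/\lambda\}\lesssim D\log n .
\]
As $m\ge D\log^2n$, the probability bound follows from Lemma \ref{lem:pilot}.

On $\Omega_\lambda$ we have $\tau\le\gamma$ and $\|B\|=\|P^{1/2}T_\lambda P^{1/2}\|\le\tau+\lambda\|P\|\le2\gamma$. For large $n$, Proposition \ref{prop:decomp} therefore applies conditionally on $X_1,\dots,X_m$, and $\|\bar u_*\|_2\le\|B^{-1}u_*\|_2/N$. With $z_i=T_\lambda^{-1/2}x_i$,
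\[
\gamma B^{-1}=mI+\sum_{i\le m}(z_i\otimes z_i-Q).
\]
Hence $\E B^{-1}=(m/\gamma)I$, and \eqref{eq:kurt} gives
\[
\E\|B^{-1}u_*\|_2^2\le\gamma^{-2}(m^2+cm\Tr Q)\|u_*\|_2^2\lesssim D^2\log^6n .
\]
We now integrate \eqref{eq:decomp} over $\Omega_\lambda$. The first term contributes $O(D^2\log^6n/n^2)=o(D/n)$. The other terms contribute $o(D/n)$, because $B^{-1}$ is always positive, $m/\gamma=o(n)$, $\gamma\to0$ and $\mathcal A_\lambda\to0$.
\end{proof}

By \eqref{eq:linear}, a single run acts as the spectral filter $t/(t+\lambda)$. Finitely many such filters approximate Pinsker's filter $h$ in the sense that we need.

\begin{lemma}\label{lem:filter}
For $\alpha>0$ and $\delta\in(0,1)$, there are $a_1,\dots,a_J\in[1,3]$ and $\omega_1,\dots,\omega_J\in\mathbb R$ such that $H(u)=\sum_j\omega_ju/(u+a_j)$ satisfies
\[
u^\alpha|1-H(u)|\le1+\delta,\qquad|H(u)-h(u)|\le\delta\min\{1,u\}\qquad(u\ge0).
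\]
\end{lemma}

\begin{proposition}\label{prop:risk}
Consider either scheme {\rm(S)} with $n\lambda_n\to\infty$, or scheme {\rm(P)} with $\nu=0$. Let $\Omega$ be the whole sample space in the first case, and $\bigcap_j\Omega_{a_j\lambda_n}$ in the second. Then the untruncated estimator \eqref{eq:estimator} satisfies
\[
\sup_{\cP_\nu}\E\big[\one_\Omega\cR_\nu(\hat\beta_n)\big]\le\big(1+7c_\alpha\delta+o(1)\big)\rho_n .
\]
\end{proposition}

\begin{proof}
Let $G(t)=\sum_j\omega_j/(t+a_j\lambda_n)$, so that $tG(t)=H(t/\lambda_n)$. By \eqref{eq:linear}, $\hat\beta_n=L_K^{1/2}(w^\circ+w')$, where
\[
w^\circ=G(T)(S^*f^*+\xi),\qquad w'=\sum_j\omega_jT_{a_j\lambda_n}^{-1/2}\Delta_j ,
\]
and $\Delta_j$ is the remainder of the $j$th run. For $\nu=0$ and $\nu=1$ respectively,
\begin{align*}
Sw^\circ-f^*&=\big(H(T_K/\lambda_n)-I\big)T_K^\theta g^*+SG(T)\xi,\\
w^\circ-T^rg_*&=\big(H(T/\lambda_n)-I\big)T^rg_*+G(T)\xi .
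\end{align*}
Since $\|L_K^{1/2}w\|_K\le\|w\|_2$, Lemma \ref{lem:filter} gives in both cases
\[
\E\cR_\nu(L_K^{1/2}w^\circ)\le(1+\delta)^2R^2\lambda_n^{2\alpha}+\frac{\sigma^2}{N}\sum_{\ell:\,t_\ell>0}t_\ell^{-\nu}H(t_\ell/\lambda_n)^2 .
\]
Because $0\le h(u)\le\min\{1,u\}$, the same lemma yields
\[
u^{-\nu}H(u)^2\le u^{-\nu}h(u)^2+3\delta\min\{1,u\}.
\]
By Lemmas \ref{lem:spec} and \ref{lem:D}, the sum above is at most $(1+3c_\alpha\delta)V(\lambda_n)$ for large $n$. Using \eqref{eq:lambda} and $N\sim n$, we obtain
\[
\E\cR_\nu(L_K^{1/2}w^\circ)\le(1+o(1))(1+3c_\alpha\delta)(1+\delta)\rho_n\le\big(1+7c_\alpha\delta+o(1)\big)\rho_n .
\]

It remains to treat $w'$. We have $\|Sw'\|_2\lesssim\sum_j\|\Delta_j\|_2$ and $\|w'\|_2\lesssim\lambda_n^{-1/2}\sum_j\|\Delta_j\|_2$. Every run has $\Tr Q\le D(\lambda_n)+1$. Proposition \ref{prop:rem} and \eqref{eq:lambda} therefore give
\[
\lambda_n^{-\nu}\,\E\big[\one_\Omega\|\Delta_j\|_2^2\big]=o\Big(\lambda_n^{2\alpha}+\frac{D(\lambda_n)+1}{n\lambda_n^\nu}\Big)=o(\rho_n).
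\]
Minkowski's inequality completes the proof.
\end{proof}

The last two lemmas serve the lower bounds. Write $\sigma_n^2=\sigma^2/n$. The first lemma exchanges the minimum and the supremum in \eqref{eq:rho} up to a factor $1+o(1)$, although the objective is not concave in $t$.

\begin{lemma}\label{lem:saddle}
For large $n$, there are $t\in\cS$ with finite support $\mathcal I$, where $|\mathcal I|\le D(\lambda_n^*)$, and numbers $v_\ell>0$, $\ell\in\mathcal I$, such that
\[
\sum_{\ell\in\mathcal I}t_\ell^{-2\theta}v_\ell\le R^2,\qquad
\max_{\ell\in\mathcal I}t_\ell^{-2\theta}v_\ell\to0,\qquad
\sum_{\ell\in\mathcal I}t_\ell^{-\nu}\frac{\sigma_n^2v_\ell}{\sigma_n^2+v_\ell}\ge(1-o(1))\rho_n .
\]
\end{lemma}

\begin{lemma}\label{lem:vt}
For each $n$, let $\mathcal I$ be a finite set and let $b_\ell,q_\ell,v_\ell>0$ for $\ell\in\mathcal I$, with $\max_\ell q_\ell v_\ell\to0$. Suppose that one observes $n$ independent copies of $(z,Y)$, where $z\sim N(0,I)$ in $\mathbb R^{\mathcal I}$ and $Y=\sum_\ell f_\ell z_\ell+\varepsilon$ with an independent $\varepsilon\sim N(0,\sigma^2)$. Then
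\[
\inf_{\hat f}\ \sup_{\sum q_\ell f_\ell^2\le1}\E\sum_\ell b_\ell(\hat f_\ell-f_\ell)^2
\ge\frac{1-o(1)}{\max\{1,\sum_\ell q_\ell v_\ell\}}\sum_\ell b_\ell\frac{\sigma_n^2v_\ell}{\sigma_n^2+v_\ell}.
\]
\end{lemma}

\section{Analysis for the Excess Prediction Error}\label{sec:pred}

In this section $\nu=0$ and $\alpha=\theta$. By Lemma \ref{lem:D}(iv), $n\rho_n\to\infty$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
(i) By \eqref{eq:lambda}, the condition $n^{2\theta}\rho_n\to\infty$ is equivalent to $n\lambda_n\to\infty$. It holds for $\theta\ge1/2$ because $n\rho_n\to\infty$. The bound is then Proposition \ref{prop:risk}.

(ii) Let $\hat\beta_n$ be the untruncated estimator, and let $\Omega$ be as in Proposition \ref{prop:risk}. By \eqref{eq:linear} and \eqref{eq:init}, each run satisfies
\[
\lambda^{1/2}\|\bar\beta(\lambda)\|_K\le\|f^*\|_2+\|T_\lambda^{-1/2}\xi\|_2+\|\Delta\|_2 .
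\]
Here $\E\|T_\lambda^{-1/2}\xi\|_2^2\le\sigma^2\Tr Q/N\to0$. With Proposition \ref{prop:rem}, this gives $\E[\one_\Omega\lambda_n\|\hat\beta_n\|_K^2]=O(1)$. By Markov's inequality, the probability that $\Omega$ holds and truncation occurs is $O(1/n)$.

The truncated output always has excess prediction error at most $2\|f^*\|_2^2+2\kappa^2\mu_1n/\lambda_n$, which is bounded by a power of $n$. Its risk is therefore at most
\[
\E\big[\one_\Omega\cR_0(\hat\beta_n)\big]+\|f^*\|_2^2\,O(1/n)+n^{O(1)}Je^{-(\log n)^2/(8c)} .
\]
The last two terms are $o(\rho_n)$, and Proposition \ref{prop:risk} bounds the first.

(iii) Now $T=L_C$ and $\Tr Q\le\kappa^2/\lambda_n$. Proposition \ref{prop:rem}(i) gives $\E\|\Delta\|_2^2=o(n^{-1/2})$. Since $(t+\lambda_n)^2\ge4t\lambda_n$, the first term on the right of \eqref{eq:linear} has risk at most
\[
R_0^2\sup_{t\ge0}\frac{\lambda_n^2t}{(t+\lambda_n)^2}+\frac{\sigma^2}{N}\Tr(Q^2)
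\le\frac{\lambda_nR_0^2}{4}+\frac{\sigma^2\kappa^2}{4\lambda_nN}=(1+o(1))\bar\rho_n .
\]
Minkowski's inequality gives the claim. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
The upper bounds follow from Theorem \ref{thm:upper}, since $\delta$ is arbitrary. The assertion about $\theta\ge1/4$ follows from Lemma \ref{lem:D}(iv).

For the lower bounds, we first embed the model of Lemma \ref{lem:vt} in $\cP_0$. Fix $\eta\in(0,1)$. Let $t\in\cS$ have finite support $\mathcal I$, and put $d=|\mathcal I|$. Since $\mu_\ell\to0$, we can assign distinct indices $\ell'\notin\mathcal I$ to the indices $\ell\in\mathcal I$ so that $\eta\kappa^2\mu_{\ell'}/d\le(1-\eta)t_\ell$. Define
\[
\chi_\ell=\Big(\frac{(1-\eta)t_\ell-\eta\kappa^2\mu_{\ell'}/d}{\mu_\ell}\Big)^{1/2}\phi_\ell+\Big(\frac{\eta\kappa^2}{d}\Big)^{1/2}\phi_{\ell'},
\]
and let
\[
X=\sum_{\ell\in\mathcal I}z_\ell\chi_\ell,\qquad
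\beta^*=\sum_{\ell\in\mathcal I}f_\ell\frac{\chi_\ell}{\|\chi_\ell\|_2^2}.
\]
The components along $\phi_{\ell'}$ serve to keep $\|\beta^*\|_2$ small.

The functions $\chi_\ell$ are continuous and orthogonal, and $\sum_\ell\|\chi_\ell\|_2^2\le\kappa^2$. As $X$ is Gaussian, Assumption \ref{a:mom} holds. The matrix $(\ip{\chi_\ell}{L_K\chi_j})$ is diagonal with entries $(1-\eta)t_\ell$. These are therefore the nonzero eigenvalues of $T_K$, with eigenfunctions $\chi_\ell/\|\chi_\ell\|_2$, and Assumption \ref{a:cap} holds. Furthermore,
\[
\ip{\beta^*}{X}=\sum_\ell f_\ell z_\ell,\qquad
L_C^{1/2}\beta^*=\sum_\ell f_\ell\frac{\chi_\ell}{\|\chi_\ell\|_2},\qquad
\|\beta^*\|_2^2\le\frac{d}{\eta\kappa^2}\sum_\ell f_\ell^2 .
\]
So Assumption \ref{a:pred} holds whenever $\sum_\ell q_\ell f_\ell^2\le1$, where
\[
q_\ell=\frac1{R^2(1-\eta)^{2\theta}t_\ell^{2\theta}}+\frac{d}{\eta\kappa^2R_0^2}.
\]
Finally, $\cR_0(\hat\beta)=\sum_\ell(\ip{\hat\beta}{\chi_\ell}-f_\ell)^2$. Lemma \ref{lem:vt} with $b_\ell=1$ thus gives lower bounds for $\mathfrak M_{n,0}$. We apply it in two ways.

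Suppose first that $\sqrt n\rho_n\to0$. Take $t$ and $v$ from Lemma \ref{lem:saddle}. By Lemma \ref{lem:D}(ii), $d\le D(\lambda_n^*)\lesssim n\rho_n=o(\sqrt n)$. Replace $v_\ell$ by $\tilde v_\ell=\min\{v_\ell,\sigma_n^2/\eta\}$. This reduces $\sigma_n^2v_\ell/(\sigma_n^2+v_\ell)$ by a factor of at most $1+\eta$. Moreover, $\max_\ell q_\ell\tilde v_\ell\to0$ and
\[
\sum_\ell q_\ell\tilde v_\ell\le(1-\eta)^{-2\theta}+\frac{d^2\sigma_n^2}{\eta^2\kappa^2R_0^2}=(1-\eta)^{-2\theta}+o(1).
\]
Hence $\liminf\mathfrak M_{n,0}/\rho_n\ge(1-\eta)^{2\theta}/(1+\eta)$. Letting $\eta\to0$ proves the first case.

For the remaining claims, define $\bar t$ by $R^2\bar t^{\,2\theta}=\rho_n/2$. By \eqref{eq:rho} and Lemma \ref{lem:D}(ii), $\rho_n\le\rho_n/2+\sigma_n^2D(\bar t)$. Therefore
\[
d=\Big\lfloor\min\Big\{\frac{\rho_n}{2\sigma_n^2},\ \frac{\kappa R_0}{\sigma_n}\Big\}\Big\rfloor
\]
satisfies $d\le D(\bar t)$ and $d\to\infty$. Take $\mathcal I=\{1,\dots,d\}$, $t_\ell=\bar t$ and $v_\ell=\sigma_n^2$. Then $t\in\cS$ and
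\[
\sum_\ell q_\ell v_\ell\le(1-\eta)^{-2\theta}\,\frac{2d\sigma_n^2}{\rho_n}+\frac1\eta=:A_n .
\]
The sequence $A_n$ is bounded and the $d$ summands are equal, so $\max_\ell q_\ell v_\ell\to0$. It follows that
\[
\mathfrak M_{n,0}\ge(1-o(1))\frac{d\sigma_n^2}{2A_n}.
\]
With $\eta=1/2$, this gives $\mathfrak M_{n,0}\gtrsim\min\{\rho_n,\bar\rho_n\}$. If $\sqrt n\rho_n\to\infty$, then $d\sigma_n^2/2\sim\bar\rho_n$ and $A_n\to1/\eta$. Letting $\eta\to1$ proves the second case. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rates}.}
The bound in (i) follows from Theorem \ref{thm:lower} and Lemma \ref{lem:D}(iv).

If $\mu_\ell\asymp\ell^{-a}$, then $D(\lambda)\asymp\lambda^{-1/(a+1)}$ as $\lambda\to0$. For either value of $\nu$, Lemma \ref{lem:D}(ii) gives
\begin{equation}\label{eq:poly}
\rho_n\asymp\min_{\lambda>0}\big\{\lambda^{2\alpha}+n^{-1}\lambda^{-\nu-1/(a+1)}\big\}\asymp n^{-\frac{2\alpha(a+1)}{2\theta(a+1)+1}} .
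\end{equation}
This proves (ii). Periodic Sobolev kernels on $[0,1]$ realize every $a>1$, and letting $a\downarrow1$ proves the optimality claim in (i).

In case (iii), $D(\lambda)\sim a^{-1}\log(1/\lambda)$. For every $u>1$ we have $h(u)^2D(u\lambda)\le V(\lambda)\le D(\lambda)$, so $V(\lambda)\sim a^{-1}\log(1/\lambda)$. The choice $\lambda=n^{-1/(2\theta)}$ gives $\rho_n\le(1+o(1))\sigma^2\log n/(2a\theta n)$. Since $R^2(\lambda_n^*)^{2\theta}\le\rho_n$, it follows that $\log(1/\lambda_n^*)\ge(1-o(1))\log n/(2\theta)$. The inequality $\rho_n\ge\sigma_n^2V(\lambda_n^*)$ then gives the matching lower bound, and Theorem \ref{thm:lower} applies. \qed

\section{Analysis for the Estimation Error}\label{sec:est}

In this section $\nu=1$, $\alpha=r$ and $\theta=r+1/2$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:est}.}
By \eqref{eq:lambda} and Lemma \ref{lem:D}(iv), $\lambda_n\gtrsim n^{-1/(2r+1)}$. Thus $n\lambda_n\to\infty$, and Proposition \ref{prop:risk} gives the bound for scheme (S). Since $\delta$ is arbitrary, $\mathfrak M_{n,1}\le(1+o(1))\rho_n$.

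For the lower bound, take $t$ and $v$ from Lemma \ref{lem:saddle}. In the model of Lemma \ref{lem:vt}, let
\[
X=\sum_{\ell\in\mathcal I}z_\ell\,(t_\ell/\mu_\ell)^{1/2}\phi_\ell,\qquad
\beta^*=\sum_{\ell\in\mathcal I}f_\ell\,(\mu_\ell/t_\ell)^{1/2}\phi_\ell .
\]
Then $\ip{\beta^*}{X}=\sum_\ell f_\ell z_\ell$ and $T_C=\sum_\ell t_\ell\,\phi_\ell\otimes\phi_\ell$. Assumptions \ref{a:mom} and \ref{a:cap} hold because $X$ is Gaussian and $t\in\cS$. Assumption \ref{a:est} holds with $g_*=\sum_\ell t_\ell^{-\theta}f_\ell\phi_\ell$ whenever $\sum_\ell q_\ell f_\ell^2\le1$, where $q_\ell=R^{-2}t_\ell^{-2\theta}$.

For $\hat\beta\in\mathcal H_K$, put $\hat f_\ell=(t_\ell/\mu_\ell)^{1/2}\ip{\hat\beta}{\phi_\ell}$. Bessel's inequality in $\mathcal H_K$ gives
\[
\cR_1(\hat\beta)\ge\sum_{\ell\in\mathcal I}t_\ell^{-1}(\hat f_\ell-f_\ell)^2 .
\]
Lemma \ref{lem:vt} with $b_\ell=t_\ell^{-1}$ and Lemma \ref{lem:saddle} now yield $\mathfrak M_{n,1}\ge(1-o(1))\rho_n$. The rates follow from Lemma \ref{lem:D}(iv) and \eqref{eq:poly}, and the last assertion follows by letting $a\downarrow1$. \qed

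\section{Appendix}

\subsection{Proof of Lemma \ref{lem:pilot}}

All determinants are Fredholm determinants. Put $\eta=m\lambda$ and
\[
A_i=I+\eta^{-1}\sum_{l\le i}x_l\otimes x_l,\qquad
\tau_i=\eta^{-1}\Tr(TA_i^{-1}),\qquad
y_i=\eta^{-1}\ip{x_i}{A_{i-1}^{-1}x_i}.
\]
Then $\tau_i$ is nonincreasing, $\Omega_\lambda^c=\{\tau_m>1\}$, and $\det A_i=(1+y_i)\det A_{i-1}$.

Let $\E'$ denote conditional expectation given $x_1,\dots,x_{i-1}$. We have $\E'y_i=\tau_{i-1}$, and $\E'y_i^2\le c\tau_{i-1}^2$ by \eqref{eq:kurt}. On $\{\tau_{i-1}>1\}$, the Cauchy--Schwarz inequality gives
\[
\E'\frac{y_i}{1+y_i}\ge\frac{(\E'y_i)^2}{\E'[y_i(1+y_i)]}\ge\frac{\tau_{i-1}}{1+c\tau_{i-1}}\ge\frac1{2c}.
\]
Since $\{\tau_i>1\}\subset\{\tau_{i-1}>1\}$, induction yields
\[
\E\big[\one_{\{\tau_m>1\}}/\det A_m\big]\le\big(1-1/(2c)\big)^m\le e^{-m/(2c)}.
\]

Next, if $M-I$ is a fixed positive trace class operator, then
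\[
\E\det(M+\eta^{-1}x_i\otimes x_i)=\det M\,\big(1+\eta^{-1}\Tr(M^{-1}T)\big)\le\det(M+\eta^{-1}T).
\]
Integrating out $x_1,\dots,x_m$ one at a time gives $\E\det A_m\le\det(I+T/\lambda)$. The lemma follows from
\[
\PP(\tau_m>1)^2\le\E\big[\one_{\{\tau_m>1\}}/\det A_m\big]\;\E\det A_m .
\]

\subsection{Proof of Lemma \ref{lem:filter}}

Note that $1-h(u)=\min\{1,u^{-\alpha}\}$. Choose a continuous, compactly supported function $g$ on $[0,\infty)$ such that $g=1$ on $[0,1]$, $0\le g\le1-h$, and $1-h-g\le\delta/2$. Let
\[
\psi(u)=\prod_{i=1}^{\lceil\alpha\rceil}(1+u/b_i)^{-1}
\]
with distinct $b_i\in(2,3]$. Then $\psi\le1$ and $u^\alpha\psi(u)\le3^\alpha$. The function
\[
F_0(u)=\frac{1+u}{u}\Big(\frac{g(u)}{\psi(u)}-1\Big)
\]
extends continuously to $[0,\infty]$.

The linear span of the functions $(1+u)/(u+a)$, $1\le a\le2$, contains the constants and all $(u+a)^{-1}$ with $1<a\le2$. By taking difference quotients in $a$, we see that its uniform closure contains every power of $(u+2)^{-1}$. By the Weierstrass theorem, the span is dense in $C[0,\infty]$. Choose $F$ in this span with $|F-F_0|\le3^{-\alpha}\delta/2$, and define $H$ by
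\[
1-H(u)=\psi(u)\Big(1+\frac{u}{1+u}F(u)\Big).
\]
The right side is a rational function whose poles are simple and lie in $[-3,-1]$. It vanishes at infinity and equals one at zero. Partial fractions give $1-H(u)=\sum_j\omega_ja_j/(u+a_j)$ with $\sum_j\omega_j=1$, so $H$ has the required form. Both inequalities follow from the choice of $g$ and the bound
\[
|1-H(u)-g(u)|\le\tfrac12\,3^{-\alpha}\delta\,\psi(u)\min\{1,u\}.
\]

\subsection{Proof of Lemma \ref{lem:saddle}}

Let $b_*=(\lambda_n^*)^\alpha$ and
\[
F(b,t)=R^2b^2+\sigma_n^2\sum_{\ell:\,t_\ell>0}t_\ell^{-\nu}(1-bt_\ell^{-\alpha})_+^2 .
\]
Then $b_*$ minimizes $\sup_{t\in\cS}F(b,t)$, with value $\rho_n$. For $u>\lambda_n^*$ define
\[
v(u)=\sigma_n^2(u^\alpha/b_*-1),\qquad
p(u)=u^{-2\theta}v(u),\qquad
y(u)=u^{-\nu}\frac{\sigma_n^2v(u)}{\sigma_n^2+v(u)}=\sigma_n^2u^{-\nu}(1-b_*u^{-\alpha}).
\]
Set these functions to zero for $u\le\lambda_n^*$. Using $2\theta=2\alpha+\nu$, direct calculation gives
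\begin{equation}\label{eq:ident}
\partial_bF(b_*,t)=2b_*\Big(R^2-\sum_\ell p(t_\ell)\Big),\qquad
F(b_*,t)=\sum_\ell y(t_\ell)+b_*^2\Big(R^2-\sum_\ell p(t_\ell)\Big).
\end{equation}

Every $t\in\cS$ satisfies $t_\ell\le\kappa^2\mu_\ell$. For $b\ge b_*/2$, only finitely many coordinates $\ell\le L$ can therefore contribute to $F$. So we may restrict $t$ to a compact subset of $\mathbb R^L$, on which $F$ and $\partial_bF$ are jointly continuous. Under these conditions, Danskin's theorem \cite{Danskin} states that the right and left derivatives of $\max_tF(b,t)$ are the maximum and the minimum of $\partial_bF(b,t)$ over the maximizers $t$. Since $b_*$ is a minimizer, there are $t',t''\in\cS$ with
\[
F(b_*,t')=F(b_*,t'')=\rho_n,\qquad\sum_\ell p(t'_\ell)\le R^2\le\sum_\ell p(t''_\ell).
\]

For $x\in[0,1]^L$, consider the four affine functions
\[
\sum_{\ell\le L}\big[x_\ell\,g_\ell(t'_\ell)+(1-x_\ell)\,g_\ell(t''_\ell)\big],
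\qquad
g_\ell(u)=u/\mu_\ell,\quad u^s,\quad p(u),\quad y(u).
\]
At a suitable point with equal coordinates, the third function equals $R^2$. At this point the fourth equals $\rho_n$ by \eqref{eq:ident}, and the first two are at most $\kappa^2$ and $\Lambda$. The points of $[0,1]^L$ at which the four functions take these same values form a nonempty polytope. Let $x$ be one of its vertices. As there are only four equations, at most four coordinates of $x$ lie in $(0,1)$.

Put $t_\ell=t'_\ell$ if $x_\ell=1$, $t_\ell=t''_\ell$ if $x_\ell=0$, and $t_\ell=0$ otherwise. Then $t\in\cS$ and $\sum_\ell p(t_\ell)\le R^2$. To bound the loss in the fourth function, note that $y(u)\le\sigma_n^2u^{-\nu}$ and $y(u)\le u^{2\alpha}p(u)$. Hence, if $0\le\pi\le1$ and $\pi p(u)\le R^2$, then
\begin{equation}\label{eq:single}
\pi y(u)\le\min\{\sigma_n^2u^{-\nu},\,R^2u^{2\alpha}\}\lesssim n^{-\alpha/\theta}.
\end{equation}
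This applies to each of the at most eight discarded terms. Therefore $\sum_\ell y(t_\ell)\ge\rho_n-O(n^{-\alpha/\theta})$.

Finally, let $\eta_n=(n^{\alpha/\theta}\rho_n)^{-1/2}$, which tends to zero by Lemma \ref{lem:D}(iv). Set to zero all $t_\ell$ with $p(t_\ell)>\eta_n$. There are at most $R^2/\eta_n$ of them, so by \eqref{eq:single} the further loss is $O(n^{-\alpha/\theta}/\eta_n)=O(\eta_n\rho_n)$. Also set to zero all $t_\ell\le\lambda_n^*$, which causes no loss. By Lemma \ref{lem:D}(i), the remaining support has at most $D(\lambda_n^*)$ elements. The numbers $v_\ell=v(t_\ell)$ have the stated properties.

\subsection{Proof of Lemma \ref{lem:vt}}

Dividing every $v_\ell$ by $A\ge1$ reduces $\sigma_n^2v_\ell/(\sigma_n^2+v_\ell)$ by a factor of at most $A$. We may therefore assume that $\sum_\ell q_\ell v_\ell\le1$.

The Fisher information of the sample for $f_\ell$ is $\sigma_n^{-2}$. We use the van Trees inequality \cite{GL} in the following form. If the prior density of $f$ is $\psi^2$, with $\psi$ continuously differentiable and compactly supported, then every estimator satisfies
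\begin{equation}\label{eq:vt}
\E(\hat f_\ell-f_\ell)^2\ge\Big(\sigma_n^{-2}+4\int(\partial_\ell\psi)^2\Big)^{-1},
\end{equation}
where the expectation includes the prior.

Let $\eta=(\max_\ell q_\ell v_\ell)^{1/4}$, and take $n$ so large that $\eta\le1/4$. Write $|f|_q=(\sum_\ell q_\ell f_\ell^2)^{1/2}$. Let $p$ be the centered Gaussian density with independent coordinates of variances $(1-2\eta)^2v_\ell$. Under $p$, the variable $|f|_q^2$ has mean at most $(1-2\eta)^2$ and variance at most $2\eta^4$. Since $(1-\eta)^2-(1-2\eta)^2\ge\eta$, Chebyshev's inequality shows that $|f|_q>1-\eta$ with probability at most $2\eta^2$.

Take a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1-\eta]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2/\eta$. Put
\[
\psi(f)=Z^{-1/2}\chi(|f|_q)\sqrt{p(f)},\qquad
Z=\int\chi(|f|_q)^2p(f)\,df\ge1-2\eta^2 .
\]
The prior $\psi^2$ is supported in the ellipsoid $\{|f|_q\le1\}$. We have
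\[
|\partial_\ell\chi(|f|_q)|\le2\sqrt{q_\ell}/\eta\le2\eta/\sqrt{v_\ell},
\qquad
4\int(\partial_\ell\sqrt p)^2=(1-2\eta)^{-2}v_\ell^{-1}.
\]
By Minkowski's inequality,
\[
4\int(\partial_\ell\psi)^2\le\frac{\big((1-2\eta)^{-1}+4\eta\big)^2}{(1-2\eta^2)\,v_\ell}=\frac{1+o(1)}{v_\ell},
\]
uniformly in $\ell$. Insert this into \eqref{eq:vt}, multiply by $b_\ell$, and sum over $\ell$. The supremum of the risk over the ellipsoid is at least the Bayes risk, which proves the lemma.

\end{document}
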